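# The Size of the Pareto Set for the Multi-Criteria Regret Location Problem in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how complicated the Pareto set of the multi-criteria minmax regret location problem with squared Euclidean distances can be outside the plane. For a fixed dimension $d\ge3$ and a fixed number $Q\ge2$ of decision makers with $K$ scenarios each, the worst-case number of convex pieces needed to describe it is $\Theta(K^{\min\{d,\lfloor(d+Q)/2\rfloor\}})$. We also obtain the exact order for unequal numbers of scenarios. The lower bound uses only $d+1$ existing facilities and survives small perturbations of the weights. When $Q=d\ge3$, all $K^d$ combinations of scenarios can occur as worst cases at Pareto-optimal locations. In the plane, the construction gives the tight order $K^2$ if regret is replaced by worst-case cost.

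KEY WORDS: multi-criteria location; minmax regret; lower bounds; farthest-point Voronoi diagrams

## 1. INTRODUCTION

A group that must locate a facility before demand is known faces two difficulties. Each member wants protection against several scenarios, and the members disagree on which scenarios matter. Minmax regret deals with the first difficulty and Pareto-optimality with the second. Whether the resulting solution set can be presented to the group depends on the size of its description.

Fernández *et al.* (2001) introduced this combination for the planar minisum problem with squared Euclidean distances. They showed that each regret criterion is the squared distance to the farthest point of a finite set. For two decision makers with $K$ scenarios each, the Pareto set is a chain in a graph with $O(K^2)$ vertices, built from the superposition of two farthest-point Voronoi diagrams, and they compute it in $O(K^3\log K)$ time. For more decision makers, they recover the Pareto set from the bicriteria chains. They name higher dimensions as a natural extension. The related descriptions of Ohsawa (1999), Rodríguez-Chía and Puerto (2002) and Nickel *et al.* (2005) are also planar.

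This paper finds the cost of that extension. For fixed $d\ge3$ and $Q\ge2$, and scenario sets of sizes $K_1\ge\dots\ge K_Q$, the worst-case number of convex pieces of the Pareto set in $\mathbb R^d$ has the order of

$$\Phi:=\max_{1\le q\le\min\{d,Q\}}\Phi_q,\qquad \Phi_q:=K_1^{\lfloor(d-q)/2\rfloor}\,K_1K_2\cdots K_q. \tag{1}$$

Thus a bicriteria chain can have order $K^2$ segments in $\mathbb R^3$ and order $K^3$ in $\mathbb R^4$. Three criteria in $\mathbb R^3$ can require $K^3$ pieces, although their bicriteria chains have only $O(K^2)$ segments.

The upper bound counts all cells of the superposition of the diagrams. Such counts are understood through Minkowski sums of polytopes (Karavelas and Tzanaki, 2009; Adiprasito and Sanyal, 2016). Our main contribution is the lower bound, which does not follow from the size of the superposition. The Pareto set may be just a curve, it may miss most cells, and it need not bend when it passes from one cell to another.

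The closest lower bounds that we know concern other one-parameter problems. Following Goldfarb (1983), Amenta and Ziegler (1999) constructed $d$-polytopes with $n$ facets whose planar shadows have order $n^{\lfloor d/2\rfloor}$ vertices. Shewchuk (2004) showed that a line can cross order $n^{\lceil d/2\rceil}$ simplices of a Delaunay triangulation. Gärtner *et al.* (2012) obtained exponentially many bends in the solution path of a support vector machine. From the deformed cubes and products in this literature we borrow the idea of nested scales. Here, however, there are $Q-1$ parameters, and the slope and constant term of each function cannot be chosen separately, since one point determines both.

We place clusters of points near the vertices of a horizontal simplex. Choosing one point from each cluster displaces the middle of the simplex by a small vertical vector. A horizontal position encodes the same choices as the digits of a number. We tilt the bisectors of the $j$th cluster so that the vertical displacement cancels the first $j-1$ digits. The farthest point of that cluster is then selected by the $j$th digit, and every combination of choices occurs.

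Section 2 gives the model. Section 3 contains the upper bound and an algorithm, and Section 4 the lower bound. Section 5 treats two criteria and the special position of the plane. Section 6 concludes.

## 2. THE MODEL

Let $A\subset\mathbb R^d$ be a finite set of existing facilities. A scenario is a vector $w=(w_a)_{a\in A}\ge0$ with $\sum_a w_a=1$. Its cost function satisfies

$$\sum_{a\in A}w_a\|x-a\|^2=\|x-x(w)\|^2+c(w), \tag{2}$$

where $x(w)=\sum_a w_aa$ and $c(w)=\sum_a w_a\|a\|^2-\|x(w)\|^2$. The regret of $x$ is therefore $\|x-x(w)\|^2$ (Fernández *et al.*, 2001, Lemma 2.1).

Decision maker $i$ has a set $W^i$ of $K_i$ scenarios, where $K_1\ge\dots\ge K_Q\ge1$. Let $P_i$ be the family of points $x(w)$, $w\in W^i$. Any finite families arise in this way: take for $A$ the vertices of a simplex containing them, and use barycentric coordinates as weights.

It is convenient to allow a real *offset* $c_p$ for each point and to consider the criteria

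$$R_i(x)=\max_{p\in P_i}\{\|x-p\|^2+c_p\},\qquad i=1,\dots,Q. \tag{3}$$

The *regret problem* has all offsets zero. The *worst-case cost problem* has the offsets $c(w)$ of (2).

Let $\mathcal X^*_{\rm par}$ be the set of Pareto-optimal locations for minimizing (3). Let $J^i(x)$ consist of the points attaining the maximum in (3), and put $J(x)=\bigcup_iJ^i(x)$. We use the standard optimality conditions in the following form.

**Lemma 2.1**
The following statements are equivalent:

(a) $x\in\mathcal X^*_{\rm par}$;

(b) $x\in\operatorname{conv}J(x)$;

(c) $x$ minimizes $\sum_i\theta_iR_i$ for some $\theta\ge0$ with $\sum_i\theta_i=1$.

**Proof**
If (b) fails, some vector $u$ has $\langle u,p-x\rangle>0$ for all $p\in J(x)$. A short step along $u$ decreases every criterion, so (a) fails.

If (b) holds, write $x$ as a convex combination $\sum_{p\in J(x)}\mu_pp$ and set $\theta_i=\sum_{p\in J^i(x)}\mu_p$. For every $y$,

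$$\sum_i\theta_iR_i(y)\ge\sum_p\mu_p(\|y-p\|^2+c_p)=\sum_i\theta_iR_i(x)+\|y-x\|^2,$$

which gives (c). The minimizer in (c) is unique by strict convexity, so (c) implies (a). □

**Definition 2.1**
A subset of $\mathcal X^*_{\rm par}$ is *visually independent* if no segment joining two of its points is contained in $\mathcal X^*_{\rm par}$.

A convex subset of $\mathcal X^*_{\rm par}$ contains at most one point of such a set. Its cardinality thus bounds from below the number of pieces in any representation of $\mathcal X^*_{\rm par}$ as a union of convex sets, even overlapping ones.

## 3. THE UPPER BOUND

In this section the implied constants depend only on $d$ and $Q$.

**Theorem 3.1**
For fixed $d,Q\ge2$ and arbitrary offsets, $\mathcal X^*_{\rm par}$ is a union of $O(\Phi)$ simplices.

Choose a simplex $\Delta$ containing all the $P_i$ in its interior, and numbers $M_i>\max_{x\in\Delta}R_i(x)$. For $I\subseteq\{1,\dots,Q\}$, define the polytope

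$$\Pi_I=\{(x,t)\in\Delta\times\mathbb R^I:\ \|p\|^2-2\langle p,x\rangle+c_p\le t_i\le M_i\ \ (i\in I,\ p\in P_i)\}.$$

Write $\Pi=\Pi_{\{1,\dots,Q\}}$. We speak of *general position* if, for every $I$, at most $d+|I|$ defining inequalities are tight at any point of $\Pi_I$.

The next lemma is an asymptotic bound of the kind known for Minkowski sums. We derive the form we need by the argument of Seidel (1995).

**Lemma 3.1**
In general position, $\Pi$ has $O(\Phi)$ faces.

**Proof**
We show by induction on $|I|$ that $\Pi_I$ has $O(\Phi)$ faces. This is clear for $\Pi_\emptyset=\Delta$.

Let $I\ne\emptyset$ and $D=d+|I|$. The polytope $\Pi_I$ is simple. Take a linear function with distinct values at its vertices. Each vertex is the minimum of the face spanned by its ascending edges, and the maximum of the face spanned by its descending edges. One of these faces has codimension at most $\lfloor D/2\rfloor$. A face arises in this way from at most two vertices, and each vertex lies in $2^D$ faces. It therefore suffices to count the faces with at most $\lfloor D/2\rfloor$ tight inequalities.

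Suppose that, for some $i\in I$, no tight inequality of the face involves $t_i$. Deleting $t_i$ from a relative interior point gives a point of $\Pi_{I\setminus\{i\}}$ with the same tight inequalities. By induction there are $O(\Phi)$ such faces.

Otherwise, for each $i\in I$, one of the $K_i+1$ inequalities involving $t_i$ is tight, and at most $\lfloor(d-|I|)/2\rfloor$ further inequalities are tight. This forces $|I|\le d$ and leaves

$$O\Big(K_1^{\lfloor(d-|I|)/2\rfloor}\prod_{i\in I}K_i\Big)=O(\Phi)$$

possibilities. □

**Proof of Theorem 3.1**
Assume general position first. For a face $F$ of $\Pi$, let $J_F$ consist of the points $p$ whose inequalities are tight throughout $F$. With $\operatorname{proj}(x,t)=x$, we have

$$\mathcal X^*_{\rm par}=\bigcup_F\big(\operatorname{proj}F\cap\operatorname{conv}J_F\big). \tag{4}$$

Indeed, $J_F\subseteq J(x)$ for $x\in\operatorname{proj}F$. Conversely, a Pareto-optimal $x$ lies in $\Delta$, and the point with $t_i=R_i(x)-\|x\|^2$ is in the relative interior of a face with $J_F=J(x)$. Lemma 2.1 now gives (4).

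Since $\Pi$ is simple, its barycentric subdivision has $O(\Phi)$ simplices. Replace each $F$ in (4) by the simplices of dimension $\dim F$ that subdivide it. We obtain $O(\Phi)$ intersections of two polytopes with $O(1)$ vertices each. Every such intersection is a union of $O(1)$ simplices.

For an arbitrary instance, general position is reached by an arbitrarily small generic change of the right-hand sides defining $\Pi$. Suppose that the offsets change by at most $\beta$. Let $x$ and $x'$ minimize $G=\sum_i\theta_iR_i$ and its perturbation, respectively. Since $G-\|\cdot\|^2$ is convex,

$$\|x'-x\|^2\le G(x')-G(x)\le2\beta.$$

By Lemma 2.1, the perturbed Pareto sets converge to $\mathcal X^*_{\rm par}$ in the Hausdorff metric as $\beta\to0$. Pass to a subsequence along which the number of simplices is constant and their vertices converge. The limit is a union of $O(\Phi)$ convex hulls of at most $d+1$ points, hence of $O(\Phi)$ simplices. □

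**Algorithm 3.1**

*Input:* An instance of (3) in general position.

*Output:* Simplices whose union is $\mathcal X^*_{\rm par}$.

*Steps:* For each set $I$ of $\min\{Q,d+1\}$ criteria:

1. Compute the faces of $\Pi_I$ and its barycentric subdivision.
2. For each face $F$ and each simplex $\tau$ subdividing $F$, output a triangulation of $\operatorname{proj}\tau\cap\operatorname{conv}J_F$.

Correctness follows from (4), Lemma 2.1(b) and Carathéodory's theorem. For fixed $D$, the faces of a polytope given by $n$ inequalities in $\mathbb R^D$ can be computed in $O(n\log n+n^{\lfloor D/2\rfloor})$ arithmetic operations (Chazelle, 1993). The algorithm therefore takes $O(K_1^{\min\{d,\lfloor(d+Q)/2\rfloor\}})$ operations. We show next that, for $d\ge3$, the size of the output alone forces this exponent.

## 4. THE LOWER BOUND

**Theorem 4.1**
Fix $d\ge3$ and $Q\ge2$. For all $K_1\ge\dots\ge K_Q\ge1$ there is a regret problem in $\mathbb R^d$ with $|W^i|=K_i$ whose Pareto set contains $\Omega(\Phi)$ visually independent points. It has $d+1$ existing facilities and rational weights of $O(\log(2K_1))$ bits. The bound persists under all sufficiently small changes of the scenarios.

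We give a slightly more flexible construction and choose its parameters at the end. Fix integers

$$2\le r\le T\le m,\qquad m\ge3,\qquad d=m+T-r, \tag{5}$$

and a partition of $\{1,\dots,m\}$ into non-empty groups $G_1,\dots,G_r$. There will be $m$ clusters, and decision maker $i\le r$ will own those indexed by $G_i$. Only the first $T$ clusters may have more than one point.

Write $\mathbb R^d$ as an orthogonal sum $H\oplus Z$, with $\dim H=m-1$ and $\dim Z=T-r+1$. Let $e_1,\dots,e_{T-r+1}$ be an orthonormal basis of $Z$. For affinely independent $g_1,\dots,g_m\in H$, the subspace

$$S=\{s\in H:\ \langle g_j-g_{j'},s\rangle=0\text{ whenever }j,j'\text{ are in the same group}\}$$

has dimension $r-1$. Orthogonal projections are denoted by $\pi_H$, $\pi_Z$ and $\pi_S$.

The first lemma provides the cancellation described in the introduction.

**Lemma 4.1**
There are affinely independent unit vectors $g_1,\dots,g_m\in H$, with $0$ in the relative interior of their convex hull, and vectors $h_j\in H$, $s_j\in S$, $b_j\in Z\setminus\{0\}$ for $j=1,\dots,T$, such that:

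(i) $\langle h_j,g_j\rangle=0$ for $j=1,\dots,T$;

(ii) the numbers $N_{jl}=\langle h_j,s_l\rangle-\langle b_j,b_l\rangle$ satisfy $N_{jj}>0$, and $N_{jl}=0$ for $l<j$.

**Proof**
We first choose the $g_j$ and $h_j$ so that (i) holds and the restrictions $\alpha_j$ of $\langle h_j,\cdot\rangle$ to $S$ satisfy

$$\alpha_1,\dots,\alpha_{r-1}\text{ are independent},\qquad \alpha_r=\dots=\alpha_T=\alpha:=\frac2r\sum_{j<r}\alpha_j. \tag{6}$$

Start with the vertices $g_j$ of a regular simplex inscribed in the unit sphere of $H$.

*Case 1: $m>r$.* Here $S$ is a proper subspace of $H$. If $j$ shares its group with some $j'\ne j$, then $\langle g_j-g_{j'},g_j\rangle>0$, so $g_j\notin S$. If $j$ is alone in its group, then $S$ does not depend on $g_j$. Since $\dim H\ge2$, we can move each such $g_j$ slightly on the sphere so that it leaves $S$. Now every linear form on $S$ extends to a form on $H$ vanishing at any one prescribed $g_j$. Choose forms satisfying (6), and extend $\alpha_j$ so that it vanishes at $g_j$.

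*Case 2: $m=r$.* Here $T=r\ge3$ and $S=H$. With $g_{r+1}=g_1$, put

$$h_j=g_{j+1}-g_{j+2}\quad(j<r),\qquad h_r=\tfrac2r(g_2-g_1).$$

The first $r-1$ vectors are the successive differences along $g_2,\dots,g_r,g_1$. They are independent and sum to $g_2-g_1$, which gives (6). A vertex of a centred regular simplex is orthogonal to every edge not containing it, which gives (i).

In both cases, put $\kappa(j)=\max\{1,j-r+2\}$ and

$$b_j=2(e_1+\dots+e_{\kappa(j)-1})+e_{\kappa(j)},$$

with the convention $e_{T-r+2}=0$. These vectors are non-zero.

For $l<r$, define $s_l$ by $\alpha_l(s_l)=2$ and $\alpha_j(s_l)=1$ for the other $j<r$. Then $\alpha(s_l)=2$. Since $\langle b_j,b_l\rangle$ equals $1$ for $j<r$ and $2$ for $j\ge r$, we get $N_{ll}=1$ and $N_{jl}=0$ for $j\ne l$.

For $l\ge r$, choose $s_l$ with $\alpha(s_l)=4\kappa(l)-2$. We have $\langle b_j,b_l\rangle=4\kappa(l)-2$ for $j>l$, while $\|b_l\|^2\le4\kappa(l)-3$. This proves (ii). □

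Fix these vectors. Let $\lambda_j>0$ satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_jg_j=0$. Choose arbitrary cluster sizes $n_1,\dots,n_T\ge1$, put $n_j=1$ for $j>T$, and set

$$n=\max_jn_j,\qquad \varepsilon=\gamma_1/n,\qquad \delta=\gamma_2\,\varepsilon^{2T}.$$

The numbers $\gamma_1,\gamma_2\in(0,1)$ will be sufficiently small constants. All implied constants below depend only on the fixed vectors. In particular, they do not depend on $n$, $\gamma_1$ or $\gamma_2$.

Define

$$v_j=\varepsilon^j(b_j-h_j),\qquad \eta_j=\lambda_jN_{jj}\varepsilon^{2j}\qquad(j\le T),$$

and $v_j=0$, $\eta_j=0$ for $j>T$. For each $k$ in $\mathcal K=\prod_{j=1}^m\{0,\dots,n_j-1\}$, put

$$y_k=\sum_{l\le T}\lambda_l\varepsilon^lk_l(s_l+b_l),\qquad z_k=\pi_Zy_k=\sum_{l\le T}\lambda_l\varepsilon^lk_lb_l.$$

Since $n\varepsilon\le1$, the quantities $y_k$, $nv_j$ and $n^2\eta_j$ are $O(1)$.

**Lemma 4.2**
If $\gamma_1$ is small enough, then:

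(i) for $k\in\mathcal K$ and $j\le T$, we have $-\langle v_j,y_k\rangle=\eta_j(k_j+\rho)$ for some $\rho$ with $|\rho|\le1/4$;

(ii) $\|z_k-z_{k'}\|=\Omega(\varepsilon^T)$ for distinct $k,k'\in\mathcal K$.

**Proof**
By Lemma 4.1(ii),

$$-\langle v_j,y_k\rangle=\sum_{l=j}^T\lambda_l\varepsilon^{j+l}k_lN_{jl}=\eta_j\big(k_j+O(n\varepsilon)\big).$$

If $l$ is the first index with $k_l\ne k'_l$, then

$$\|z_k-z_{k'}\|\ge\varepsilon^l\big(\lambda_l\|b_l\|-O(n\varepsilon)\big).$$

Both claims follow because $n\varepsilon=\gamma_1$. □

We now define the instance. For $j=1,\dots,m$ and $u=0,\dots,n_j-1$, let $p_{j,u}$ be any point at distance less than $\delta^3$ from

$$\Big(1-\tfrac12\delta^2u^2\big(\|v_j\|^2+\eta_j\big)\Big)g_j+\delta uv_j.$$

For $i\le r$, the family $P_i$ consists of the points $p_{j,u}$ with $j\in G_i$, together with any finite number of *filler points* of norm less than $1/2$. For $r<i\le Q$, let $P_i$ be any non-empty finite family at distance less than $\delta^3$ from $e_1$.

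Lemma 4.1(i) gives $v_j\perp g_j$, so

$$p_{j,u}=g_j+\delta uv_j+O(\delta^2),\qquad \|p_{j,u}\|^2=1-\delta^2\eta_ju^2+O(\delta^3). \tag{7}$$

These are the only properties of the $p_{j,u}$ that we use. For $y=O(1)$ they imply

$$\|\delta y-p_{j,u}\|^2=1-2\delta\langle g_j,y\rangle+\delta^2\big(\|y\|^2-2u\langle v_j,y\rangle-\eta_ju^2\big)+O(\delta^3). \tag{8}$$

**Lemma 4.3**
If $\gamma_2$ is small enough, then for every $k\in\mathcal K$ there is a point

$$x_k=\delta y_k+O(\delta^2)\quad\text{in}\quad\operatorname{conv}\{p_{1,k_1},\dots,p_{m,k_m}\}$$

such that $J^i(x_k)=\{p_{j,k_j}:j\in G_i\}$ for all $i\le r$. In particular, $x_k\in\mathcal X^*_{\rm par}$.

**Proof**
Write $p_j=p_{j,k_j}$, and let $j^*$ be the least index in the group of $j$. Consider the following linear system in $(\mu,y)\in\mathbb R^m\times\mathbb R^d$:

$$\begin{aligned}
&\sum_j\mu_j=1,\qquad \sum_j\mu_j\pi_Hp_j=\delta\pi_Hy,\\
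&\pi_Zy=\sum_j\mu_j\,\delta^{-1}\pi_Zp_j,\\
&\pi_Sy=\pi_Sy_k,\qquad \langle p_j-p_{j^*},y\rangle=\frac{\|p_j\|^2-\|p_{j^*}\|^2}{2\delta}\quad(j\ne j^*).
\end{aligned}\tag{9}$$

The three lines contain $m$, $\dim Z$ and $(r-1)+(m-r)=\dim H$ scalar equations, so the system is square. By (7), its coefficients and right-hand sides differ by $O(\delta)$ from those of

$$\begin{aligned}
&\sum_j\mu_j=1,\qquad \sum_j\mu_jg_j=0,\\
&\pi_Zy=\sum_{j\le T}\mu_j\varepsilon^jk_jb_j,\\
&\pi_Sy=\pi_Sy_k,\qquad \langle g_j-g_{j^*},y\rangle=0\quad(j\ne j^*).
\end{aligned}\tag{10}$$

In the unknowns $(\mu,\pi_Zy,\pi_Hy)$, the matrix of (10) is block triangular. Its diagonal blocks are fixed and invertible, and its other entries are $O(1)$. Its inverse is therefore $O(1)$. Since $\pi_Hy_k\in S$, the solution of (10) is $(\lambda,y_k)$.

For small $\gamma_2$, it follows that (9) has a solution with $\mu=\lambda+O(\delta)>0$ and $y=y_k+O(\delta)$. Put $x_k=\delta y$. The first two lines of (9) give $x_k=\sum_j\mu_jp_j$. The last line shows that $x_k$ is equidistant from the points $p_j$ within each group.

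Now let $p_{j,u}$ be a cluster point with $u\ne k_j$, so that $j\le T$. By (8) and Lemma 4.2(i),

$$\begin{aligned}
\|x_k-p_j\|^2-\|x_k-p_{j,u}\|^2&=\delta^2\eta_j\big((u-k_j-\rho)^2-\rho^2\big)+O(\delta^3)\\
&\ge\delta^2\big(\eta_j/2-O(\delta)\big).
\end{aligned}$$

This is positive for small $\gamma_2$, because $\eta_j=\Omega(\varepsilon^{2T})$. Filler points are at distance at most $1/2+O(\delta)$ from $x_k$, whereas $\|x_k-p_j\|=1+O(\delta)$. Hence $J^i(x_k)$ is as claimed, and Lemma 2.1 gives Pareto-optimality. □

It remains to show that different $x_k$ cannot lie in one convex piece.

**Lemma 4.4**
If $\gamma_2$ is small enough, the $n_1\cdots n_T$ points $x_k$ are distinct and visually independent.

**Proof**
Suppose that $k\ne k'$ and $[x_k,x_{k'}]\subseteq\mathcal X^*_{\rm par}$, where the endpoints may coincide. Keep the notation $p_j=p_{j,k_j}$.

For small $t>0$, the point $x=x_k+t(x_{k'}-x_k)$ has $J(x)\subseteq J(x_k)$. By Lemmas 2.1 and 4.3, it is a convex combination of $p_1,\dots,p_m$ and a point $p_0$ with $\|p_0-e_1\|<\delta^3$. Here $p_0$ combines the contributions of the criteria $i>r$. If there are none, take $p_0=e_1$ with coefficient zero. Since $x_k\in\operatorname{conv}\{p_1,\dots,p_m\}$, we obtain

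$$x_{k'}=\sum_{j=0}^m\nu_jp_j,\qquad \sum_{j=0}^m\nu_j=1,\qquad \nu_0\ge0. \tag{11}$$

The points $p_0,p_1,\dots,p_m$ are within $O(\delta)$ of the fixed affinely independent points $e_1,g_1,\dots,g_m$, and $x_{k'}=O(\delta)$. Therefore $\nu_0=O(\delta)$ and $\nu_j=\lambda_j+O(\delta)$ for $j\ge1$. Projecting (11) onto $Z$ and dividing by $\delta$ gives

$$z_{k'}-z_k=\sigma e_1+O(\delta),\qquad \sigma=\nu_0/\delta\ge0.$$

Exchanging $k$ and $k'$ gives $z_k-z_{k'}=\sigma'e_1+O(\delta)$ with $\sigma'\ge0$. Adding the two relations shows that $\sigma+\sigma'=O(\delta)$. Thus $\sigma=O(\delta)$, and

$$\|z_k-z_{k'}\|=O(\delta)=O(\gamma_2\varepsilon^{2T}).$$

For small $\gamma_2$ this contradicts Lemma 4.2(ii). □

**Proof of Theorem 4.1**
If $K_1<d$, then $\Phi=O(1)$ and one Pareto-optimal point suffices. Assume $K_1\ge d$.

The maximum in (1) is attained at some $q$ with $d-q$ even. Indeed, if $d-q$ is odd, then $\Phi_q\le\Phi_{q-1}$ when $q\ge2$, and $\Phi_q\le\Phi_2$ when $q=1$. Fix a maximizing $q$ with $d-q$ even and put $T=(d+q)/2$.

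- If $q\ge2$, take $r=q$ and $m=T$. Then $m\ge3$ because $d\ge3$. Put $G_i=\{i\}$ and $n_i=K_i$ for $2\le i\le q$, and let $G_1$ contain the remaining indices.
- If $q=1$, take $r=2$, $m=T+1$, $G_1=\{1,\dots,T\}$ and $G_2=\{m\}$.

In both cases (5) holds and $|G_1|=(d-q)/2+1$. Put $n_j=\lfloor K_1/|G_1|\rfloor$ for $j\in G_1$. Use filler points, and points near $e_1$ for $i>r$, to make $|P_i|=K_i$. Lemma 4.4 gives $n_1\cdots n_T=\Omega(\Phi_q)$ visually independent points.

Every point of the instance may be chosen freely in an open ball of radius at least $\delta^3=\Omega(K_1^{-6T})$. This gives stability under perturbation and allows rational coordinates of $O(\log(2K_1))$ bits. All points have norm less than $2$. We may therefore take for $A$ the vertices of a fixed rational simplex containing the ball of radius $2$. □

Taking $r=T=m=d$ and $n_i=K_i$ gives a statement with no implied constant.

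**Corollary 4.1**
Let $Q=d\ge3$. For any $K_1,\dots,K_d$ there is a regret problem in which, for every $(w^1,\dots,w^d)\in W^1\times\dots\times W^d$, some Pareto-optimal location has $w^i$ as the unique worst scenario of decision maker $i$, for all $i$. Its Pareto set is not a union of fewer than $K_1\cdots K_d$ convex sets.

**Example 4.1**
Let $d=Q=3$, with $K$ scenarios each. The vectors $g_1,g_2,g_3$ form a horizontal equilateral triangle and $e_1$ is vertical. In Lemma 4.1 we may take

$$\begin{array}{lll}
h_1=g_2-g_3,&h_2=g_3-g_1,&h_3=\tfrac23(g_2-g_1),\\[2pt]
s_1=2g_2+\tfrac23g_3,&s_2=2g_2+\tfrac43g_3,&s_3=3s_1,\\[2pt]
b_1=e_1,&b_2=e_1,&b_3=2e_1.
\end{array}$$

The rows of $N$ are $(1,0,4)$, $(0,1,1)$ and $(0,0,2)$. The Pareto set contains $K^3$ small, nearly horizontal terraces, at heights

$$\tfrac{\delta}{3}\big(\varepsilon k_1+\varepsilon^2k_2+2\varepsilon^3k_3\big)+O(\delta^2).$$

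Without uncertainty, that is, with $P_i=\{g_i\}$, the Pareto set would be a single triangle. Since $\delta$ can be arbitrarily small, an arbitrarily small amount of uncertainty can break it into at least $K^3$ pieces.

## 5. THE BICRITERIA AND PLANAR CASES

For two criteria, $\mathcal X^*_{\rm par}$ is connected (Warburton, 1983), and $R_1$ is injective on it by strict convexity. By Theorem 3.1 it is therefore a polygonal chain.

**Corollary 5.1**
For fixed $d\ge3$ and $K_1\ge K_2$, the maximum number of segments of a bicriteria regret chain is $\Theta(K_1^{d/2}K_2)$ if $d$ is even, and $\Theta(K_1^{(d+1)/2})$ if $d$ is odd. Moreover, for every even $d\ge4$, a total of $3(d/2+1)$ scenarios can produce at least $3^{d/2+1}$ segments.

**Proof**
The first assertion is Theorems 3.1 and 4.1 with $Q=2$. For the second, apply Lemma 4.4 with $r=2$, $m=T=d/2+1$ and all $n_j=3$. □

In odd dimensions, the worst order is thus reached even when the second decision maker has only one scenario.

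**Remark 5.1**
Corollary 4.1 fails for $d=2$. Suppose that a Pareto-optimal $x$ has $J^1(x)=\{p\}$ and $J^2(x)=\{p'\}$ with $p\ne p'$. Then $x\in[p,p']$. Since $p$ and $p'$ are farthest points from $x$, the function $\langle p-p',\cdot\rangle$ has its unique maximum over $P_1$ at $p$ and its unique minimum over $P_2$ at $p'$. Hence $p-p'$ is a vertex of the polygon $\operatorname{conv}P_1-\operatorname{conv}P_2$, and it determines the pair. At most $K_1+K_2$ pairs can occur.

In the construction, the plane is excluded only by the orthogonality condition in Lemma 4.1(i). Offsets make that condition unnecessary.

**Theorem 5.1**
For fixed $Q\ge2$, the Pareto set of the planar worst-case cost problem requires $\Theta(K_1K_2)$ convex pieces in the worst case. Four existing facilities suffice for the lower bound.

**Proof**
For $d=2$ we have $\Phi=K_1K_2$, so Theorem 3.1 gives the upper bound.

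For the lower bound, take $r=T=m=2$, $G_i=\{i\}$, $n_i=K_i$ and $H=S=\mathbb R$, with

$$g_1=1,\quad g_2=-1,\quad h_1=h_2=1,\quad s_1=2,\quad s_2=6,\quad b_1=e_1,\quad b_2=2e_1.$$

The rows of $N$ are $(1,4)$ and $(0,2)$. Thus all conclusions of Lemma 4.1 hold except (i), and Lemma 4.2 applies. Put $p_{j,u}=g_j+\delta uv_j$ and give this point the offset $1-\delta^2\eta_ju^2-\|p_{j,u}\|^2$. Any further criteria use points near $e_1$ with zero offsets.

Now (7) holds with $\|p\|^2+c_p$ in place of $\|p\|^2$. The proofs of Lemmas 4.3 and 4.4 apply with this substitution, and with $\|x-p\|^2+c_p$ in place of the squared distance. They give $K_1K_2$ visually independent points.

To realize these data by weights, take $A=\{(0,0),(1,0),(-1,0),(0,1)\}$. The four points $(a,\|a\|^2)$ are affinely independent. Hence the set of attainable pairs $(x(w),c(w))$ has an interior point $(p^*,c^*)$ in $\mathbb R^3$. For small $\tau>0$, replace every pair $(p,c_p)$ by the attainable pair $(p^*+\tau p,\ c^*+\tau^2c_p)$. This changes the Pareto set only by the similarity $x\mapsto p^*+\tau x$. □

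## 6. CONCLUSIONS

The cell-by-cell description of Fernández *et al.* (2001) extends to every fixed dimension. For fixed $d\ge3$ and $Q\ge2$, no description by convex pieces improves its worst-case size by more than a constant factor. The same holds in the plane for worst-case cost, while our lower bound does not apply to planar regret.

Our upper bound treats the number of decision makers as a constant. Its sharp dependence on $Q$ for $d\ge3$ is left open.
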